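# What Rank Does Gaussian Process Regression Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Kullback–Leibler divergence incurred by truncating the Mercer expansion in Gaussian process regression. For every bounded kernel, input distribution, sample size and rank, its expectation equals an explicit two-term expression, up to a factor depending only on the signal-to-noise ratio. For the Matérn kernel of smoothness $\nu>D/4$ in dimension $D$, this lowers the rank that suffices for bounded divergence from $N^{D/(2\nu)}$ to $N^{2D/(4\nu+D)}$. We find the exact leading constant and show that no low-rank matrix does better, even one computed from the data. We also show that independent random features need quadratically many draws in the effective dimension, and we sharpen the guarantees for predictive densities.

## 1 Introduction

Gaussian process (GP) regression gives likelihoods and predictive distributions in closed form, at a cost cubic in the number $N$ of observations. Replacing the kernel matrix by one of rank $r$ reduces the cost to $O(Nr^2)$. One therefore wants the smallest rank at which the cheaper model remains close to the exact one.

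Daskalakis, Dellaportas and Panos (2022), henceforth DDP, measured closeness by the Kullback–Leibler (KL) divergence between the two marginal likelihoods. Their Theorem 3 concerns a kernel bounded by $B$, noise variance $\sigma^2$, and the first $r$ terms of the Mercer expansion. It says that, with probability at least $1-\delta$, the divergence is at most

$$\frac{N}{2\sigma^2}\Big(\Lambda_{>r}+\sqrt{\frac{B\Lambda_{>r}}{N\delta}}\Big),\tag{1}$$

where $\Lambda_{>r}$ is the sum of the discarded eigenvalues. Their Theorem 2 gives an upper bound for random Fourier features. Neither theorem has a converse.

This paper replaces these estimates by two-sided ones.

- **Every bounded kernel.** Our main result, Thm 3, determines the expected divergence of Mercer truncation with no assumption on the eigenfunctions or on eigenvalue decay.
- **Matérn and Gaussian kernels.** Thms 4 and 5 give the necessary and sufficient rank with its leading constant. For example, for $e^{-|x-x'|}$ with uniform inputs on $[0,1]$, bound (1) requires rank of order $N$ to reach a fixed divergence $\gamma$. The true threshold is $(N^2/(3\pi^4\sigma^4\gamma))^{1/3}$.
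- **Random features.** Thm 2 gives upper and lower bounds. For the Gaussian kernel, polylogarithmically many features achieve bounded divergence, where the bound of DDP requires order $N^2$ up to logarithms.
- **Prediction.** Thm 6 gains a factor of order $N_{\rm test}/N$ over the predictive guarantee of DDP.

**Paper Roadmap.** Earlier work is reviewed in Sec 2 and notation is fixed in Sec 3. The theorems are stated in Sec 4 and their rates are compared in Sec 5. Appendix A contains the proofs, and Appendix B the facts we need about the two kernels.

## 2 Related work

The closest result is (1), which bounds the divergence by the trace of the discarded matrix. Burt, Rasmussen and van der Wilk (2019, 2020) give trace-type bounds for sparse variational regression. They also give lower bounds, which match at order $(\log N)^D$ for the Gaussian kernel. Their variational divergence is a different quantity from ours.

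Stein (2014) studies the best low-rank approximation in KL divergence through the eigenvalues of the kernel matrix, under fixed-domain asymptotics. Our Matérn exponent is the one that this approach suggests for polynomially decaying eigenvalues. We prove it, with its constant, for random inputs, and show that Mercer features chosen before seeing the inputs attain it.

The use of Frobenius norms in place of traces also has precedents. Banerjee, Dunson and Tokdar (2013) bound the divergence by the Frobenius error. Stephenson, Allison and Pyzer-Knapp (2022) use its square, and arrive at $O(N^2\log N)$ Fourier features for accurate sampling. Barnett, Greengard and Rachh (2023) conjecture a related Frobenius gain for Fourier grids.

Ridge leverage sampling of features is due to Bach (2017) and Avron et al. (2017). Thm 2(a) is a concentration argument in their framework, and Thm 2(b) is a variant of the Gaussian leverage estimate of Avron et al. The main new content of Thm 2 is the lower bound (c).

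Our proofs use Lindeberg's replacement method and the recursive least squares update. The two-term form of Thm 3 is analogous to Rosenthal's inequality. For Matérn kernels we use the classical power function estimate of Wu and Schaback (1993). Janz, Akhavan and Tsybakov (2026) use such estimates to bound effective dimensions without assuming bounded eigenfunctions.

## 3 Preliminaries

### 3.1 GP regression

Given inputs $X=(x_1,\dots,x_N)$ and a kernel $k$, let $K=(k(x_i,x_j))_{ij}$, with eigenvalues $\kappa_1\ge\dots\ge\kappa_N$. The exact model is $y\sim\mathcal N(0,K+\sigma^2I)$. Its effective dimension is $s=\operatorname{Tr}\big(K(K+\sigma^2I)^{-1}\big)$.

### 3.2 Low-rank GP regression

For a positive semidefinite (PSD) matrix $\Sigma$, put

$$\mathcal D(\Sigma)=\mathrm{KL}\big(\mathcal N(0,K+\sigma^2I)\,\|\,\mathcal N(0,\Sigma+\sigma^2I)\big).$$

Let $\mathcal D_r^*$ be its minimum over PSD matrices of rank at most $r$. We write $\gamma$ for a target value of the divergence; DDP write $\gamma=\varepsilon N$.

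## 4 Approximation guarantees

For $u\ge0$ and a PSD trace-class operator $M$, define

$$\psi(u)=u-\log(1+u),\qquad \Phi(M)=\operatorname{Tr}\psi(M).$$

The function $\psi$ is quadratic near zero and linear at infinity. Our starting point is a standard computation; compare Stein (2014).

**Proposition 1** (Proof in Appendix A). *If $0\preceq\Sigma\preceq K$ and $A=\Sigma+\sigma^2I$, then $\mathcal D(\Sigma)=\frac12\Phi(A^{-1/2}(K-\Sigma)A^{-1/2})$. Moreover, $\mathcal D_r^*=\frac12\sum_{j>r}\psi(\kappa_j/\sigma^2)$.*

### 4.1 Guarantees for random feature approximation

Fix $X$. A *random feature scheme with $r$ draws* is a matrix $\Sigma=\frac1r\sum_{j\le r}Z_j$, where the $Z_j$ are i.i.d. PSD matrices of rank at most two. Rank two allows a sine and a cosine per frequency. The law of $Z_j$ may depend on $X$, $\sigma$ and $r$.

**Theorem 2** (Proof in Appendix A).

*(a) Suppose $\mathbb EZ_1=K$ and $\operatorname{Tr}((K+\sigma^2I)^{-1}Z_1)\le L$ almost surely, with $L\ge1$. If $r\ge16L\log(2N/\delta)$, then with probability at least $1-\delta$,*

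$$\mathcal D(\Sigma)\le \frac{2L^2\,(1+\log(2/\delta))}{r}.$$

*(b) Let $k(x,x')=e^{-2\pi^2|x-x'|^2}$, let $X$ lie in a cube of side $R$ in $\mathbb R^D$, and let $n=N/\sigma^2\ge e$. Importance-weighted Fourier features with frequencies drawn from $\mathcal N(0,(\log n)I_D)$ satisfy the assumptions on $Z_1$ in (a) with*

$$L=2e\,(2\pi\log n)^{D/2}\big(R+\sqrt{\log n}\big)^D.$$

*(c) There are absolute constants $c,d_0>0$ with the following property. Suppose $d=\#\{j:\kappa_j\ge\sigma^2\}\ge d_0$ and $0<\gamma\le1$. Every scheme, biased or not, with $\Pr(\mathcal D(\Sigma)\le\gamma)\ge0.99$ has $r\ge c\,d^2/\gamma$.*

Thus $O\big(L\log(2N/\delta)+L^2\log(2/\delta)/(\varepsilon N)\big)$ draws give divergence at most $\varepsilon N$. The bound of DDP is of order $R^D\varepsilon^{-2}(\log n)^{2D}\log(N/\delta)$.

### 4.2 Guarantees for Mercer truncation approximation

Let $k(x,x')=\sum_t\lambda_te_t(x)e_t(x')$ pointwise on a probability space $(\mathcal X,\mu)$. Here $\lambda_1\ge\lambda_2\ge\dots\ge0$ and the $e_t$ are orthonormal in $L^2(\mu)$. The inputs are i.i.d. from $\mu$.

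Let $\Sigma_r$ be the kernel matrix of the first $r$ terms, and put $\mathcal D_r=\mathcal D(\Sigma_r)$. The variance discarded at $x$ is $\tau_r(x)=\sum_{t>r}\lambda_te_t(x)^2$. Define

$$S=\frac12\sum_{t>r}\psi\Big(\frac{N\lambda_t}{\sigma^2}\Big),\qquad T=\frac N2\int\psi\Big(\frac{\tau_r}{\sigma^2}\Big)d\mu,\qquad \Psi_N=\min\Big\{S+T,\ \frac{N\Lambda_{>r}}{2\sigma^2}\Big\}.$$

**Theorem 3** (Proof in Appendix A). *Suppose $k(x,x)\le B$ on $\mathcal X$, and let $b=B/\sigma^2$. For all $N$ and $r$,*

$$\frac{S+T}{19(1+b)^3}\ \le\ \mathbb E\,\mathcal D_r\ \le\ \Psi_N\ \le\ S+T.\tag{2}$$

*Furthermore, with probability at least $1-\delta$,*

$$\mathcal D_r\le\min\Big\{\frac{\Psi_N}{\delta},\ \ \Psi_N+\sqrt{2b\,\Psi_N\log\tfrac1\delta}+b\log\tfrac1\delta\Big\}.\tag{3}$$

The hypotheses are exactly those of (1). The gain is that an eigenvalue below $\sigma^2/N$ now enters through its square. The dependence on $1/\delta$ also becomes logarithmic.

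The term $T$ shows that the eigenvalues alone do not determine the divergence. For $k(x,x')=\mathbf 1\{x=x'\}$ on $\mathbb N$ with $\mu(\{t\})=\lambda_t$, we have $T=\frac N2\Lambda_{>r}\psi(\sigma^{-2})$, so the leading term of (1) has the right order. For the same spectrum with $|e_t|\equiv1$, we have $T\le N\Lambda_{>r}^2/(4\sigma^4)$. Taking $N=r=1$ and $\sigma\to0$ in the second example shows that the lower bound in (2) must depend on $b$. We do not claim that the power three is optimal.

We next compare truncation with all matrices of the same rank. Fix $k,\mu,\sigma,\gamma$. Call $r_N$ a *sharp threshold* if, for every $\eta\in(0,1)$, with probability tending to one as $N\to\infty$,

$$\mathcal D_{\lceil(1+\eta)r_N\rceil}\le\gamma<\mathcal D^*_{\lfloor(1-\eta)r_N\rfloor}.$$

So Mercer truncation succeeds just above $r_N$, and every approximation fails just below it.

**Theorem 4** (Proof in Appendix A). *Let $k$ be the Matérn kernel on $\mathbb R^D$ with smoothness $\nu>0$ and length scale $\alpha$. Let $\mu$ have bounded support $\mathcal X$, and put $\beta=1+2\nu/D$.*

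*(a) With $C$ depending only on $\nu,\alpha,D$ and the diameter of $\mathcal X$, for all $N,r\ge1$,*

$$\mathbb E\,\mathcal D_r\le C\sigma^{-4}\big(N^2r^{1-2\beta}+Nr^{2-2\beta}\log(er)+Nr^{-\beta}\big).$$

*For (b) and (c), fix $\sigma$ and suppose that $\mu$ has a bounded density. Let $c_*$ be the constant in (14), and put*

$$\mathcal I=\frac12\int_r^\infty\psi\big(c_*N t^{-\beta}/\sigma^2\big)\,dt.$$

*(b) If $r\to\infty$ and $r=o(N)$, then $\mathcal D_r^*\ge(1-o_P(1))\,\mathcal I$. If also $r\log r+r^{2\nu/D}=o(N)$, then both $\mathcal D_r/\mathcal I$ and $\mathcal D_r^*/\mathcal I$ tend to $1$ in probability.*

*(c) If $\nu>D/4$, a sharp threshold is*

$$r_N=\Big(\frac{D\,c_*^2\,N^2}{4(4\nu+D)\,\sigma^4\gamma}\Big)^{D/(4\nu+D)}.$$

*If $\nu\le D/4$, then $\mathcal D^*_r\to\infty$ in probability whenever $r=o(N)$.*

Hence sublinear rank and bounded divergence are compatible exactly when $\nu>D/4$. Bound (1) certifies this only for $\nu>D/2$.

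**Theorem 5** (Proof in Appendix A). *Let $k(x,x')=e^{-2\pi^2|x-x'|^2}$ on $\mathbb R^D$, and let $\mu$ have density proportional to $e^{-2\pi^2|x|^2/R^2}$. Put $R_1=\sqrt{1+4R^2}$ and $q=(R_1-1)/(R_1+1)$.*

*(a) If $r\ge\big(eR_1\big(3+\frac1D\log_+\frac1{\varepsilon\sigma^2\delta}\big)\big)^D$, then $\mathcal D_r\le\varepsilon N$ with probability at least $1-\delta$.*

*(b) A sharp threshold is $r_N=\frac1{D!}\big(\log N/\log(1/q)\big)^D$.*

For $R\ge1$, part (a) replaces the term $RD\log(RD\vee e)$ inside the $D$-th power in the bound of DDP by $O(R)$.

### 4.3 Approximation guarantees for GP regression

Split the $N$ i.i.d. inputs into $N_{\rm train}$ training and $N_{\rm test}$ test inputs. Let $P$ and $Q$ be the exact and truncated models. DDP bound the predictive divergence by the whole joint divergence. In fact the test points account only for their proportional share.

**Theorem 6** (Proof in Appendix A). *In the setting of Thm 3, with the expectation over all inputs and over $y_{\rm train}\sim P$,*

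$$\mathbb E\,\mathrm{KL}\big(P(y_{\rm test}\mid y_{\rm train})\,\|\,Q(y_{\rm test}\mid y_{\rm train})\big)\le2(1+b)\,\frac{N_{\rm test}}N\,\Psi_N.$$

In particular, $\Psi_N\le\varepsilon N$ gives the bound $2(1+b)\varepsilon N_{\rm test}$ in place of $\varepsilon N$. Markov's inequality and Proposition 4 of DDP convert it into bounds on predictive means and covariances.

## 5 Comparison of the rates

We report no experiments. Those of DDP favour Mercer truncation over random features, and the lower bounds above turn this observation into a theorem.

**Corollary 7** (Proof in Appendix A). *Fix $\sigma$ and $\gamma\in(0,1]$. Given $X$, consider the least number of draws with which some random feature scheme has $\Pr(\mathcal D(\Sigma)\le\gamma)\ge0.99$. In probability, it has exact order $N^{2D/(2\nu+D)}$ in the setting of Thm 4(b), and $(\log N)^{2D}$ in the setting of Thm 5.*

The table lists the rank, or number of draws, for a fixed divergence.

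| Method | Matérn, $\nu>D/4$ | Gaussian |
|---|---|---|
| Mercer, from (1) | $O(N^{D/(2\nu)})$ | $O(\log^DN)$ |
| Mercer and best matrix, Thms 4 and 5 | $\Theta(N^{2D/(4\nu+D)})$, exact constant | $\Theta(\log^DN)$, exact constant |
| Random features, DDP | not covered | $N^2\operatorname{polylog}N$ |
| Best random features, Cor 7 | $\Theta(N^{2D/(2\nu+D)})$ | $\Theta(\log^{2D}N)$ |

## A Omitted proofs

The function $\psi$ is increasing, convex and 1-Lipschitz, and $\psi(u)=u^2\int_0^1t(1+ut)^{-1}dt$. Consequently, for $u\ge0$ and $c\ge1$,

$$\tfrac14\min(u,u^2)\le\psi(u)\le\min(u,\tfrac12u^2),\qquad u\psi'(u)\le2\psi(u),\qquad c\psi(u)\le\psi(cu)\le c^2\psi(u).\tag{4}$$

The functional $\Phi(M)=\operatorname{Tr}M-\log\det(I+M)$ is convex and increasing in the PSD order. With $\psi'(M)=M(I+M)^{-1}$, convexity reads

$$\Phi(M')\ge\Phi(M)+\operatorname{Tr}\big(\psi'(M)(M'-M)\big).\tag{5}$$

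Convexity and (4) give $\Phi(M+M')\le2\Phi(M)+2\Phi(M')$, and likewise for $\psi$. For a vector $v$, let $a=v^\top(I+M)^{-1}v\in[0,|v|^2]$. The determinant lemma gives

$$\Phi(M+vv^\top)-\Phi(M)=|v|^2-\log(1+a)=v^\top\psi'(M)v+\psi(a).\tag{6}$$

In particular, this increment lies between $\psi(|v|^2)$ and $|v|^2$.

### Proof of Proposition 1

The first claim is the formula for the divergence between centred Gaussians.

For the second, let $\Sigma$ have rank at most $r<N$, and let $U$ have $N-r$ orthonormal columns in its null space. Passing from $y$ to $U^\top y$ cannot increase the divergence, so $\mathcal D(\Sigma)\ge\frac12\Phi(U^\top KU/\sigma^2)$. By interlacing, the $j$-th eigenvalue of $U^\top KU$ is at least $\kappa_{r+j}$. Truncating the eigendecomposition of $K$ gives equality. ∎

### Proof of Theorem 2

Put $A=K+\sigma^2I$, $U_j=A^{-1/2}Z_jA^{-1/2}$ and $\Theta=A^{-1/2}KA^{-1/2}$. Let $\bar U$ be the average of the $U_j$, and let $\Delta=\bar U-\Theta$. If $m_i$ are the eigenvalues of $I+\Delta$, then

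$$\mathcal D(\Sigma)=\frac12\sum_if(m_i),\qquad f(m)=\frac1m-1+\log m=\int_1^m\frac{u-1}{u^2}\,du.$$

The integral form and $\log m\le m-1$ give

$$\frac{(m-1)^2}{2\max(1,m)^2}\le f(m)\le\frac{(m-1)^2}m.\tag{7}$$

**(a)** The matrix $I+\Delta$ has mean $I$. It is the sum of the independent PSD matrices $(U_j+I-\Theta)/r$, each of norm at most $2L/r$. The matrix Chernoff inequality (Tropp 2012) gives

$$\Pr(\min_i m_i\le\tfrac12)\le Ne^{-r/(16L)}\le\delta/2.$$

Outside this event, $\mathcal D(\Sigma)\le\|\Delta\|_F^2$ by (7).

Since $\|U_j\|_F\le L$, we have $\mathbb E\|\Delta\|_F\le L/\sqrt r$. Since the $U_j$ are PSD, changing one of them changes $\|\Delta\|_F$ by at most $\sqrt2L/r$. By McDiarmid's inequality, $\|\Delta\|_F\le L(1+\sqrt{\log(2/\delta)})/\sqrt r$ with probability at least $1-\delta/2$. Squaring proves (a).

**(b)** Let $p$ and $\tilde p$ be the densities of $\mathcal N(0,I_D)$ and $\mathcal N(0,(\log n)I_D)$. Put $z(\omega)=(e^{2\pi i\omega\cdot x_j})_j$. For $\omega\sim\tilde p$, the matrix $Z=(p/\tilde p)(\omega)\operatorname{Re}(zz^*)$ has mean $K$. Also $\operatorname{Tr}(A^{-1}Z)=\ell(\omega)/\tilde p(\omega)$, where

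$$\ell(\omega)=p(\omega)z^*A^{-1}z=\sup_{a\in\mathbb C^N\setminus\{0\}}\frac{|F_a(\omega)|^2}{a^*Aa},\qquad F_a(\omega)=\sqrt{p(\omega)}\sum_ja_je^{2\pi i\omega\cdot x_j}.$$

The function $F_a$ is the Fourier transform of $f_a=\sum_ja_jg(\cdot-x_j)$, where $g$ is $(2\pi)^{-D/4}$ times the density of $\mathcal N(0,I_D/(8\pi^2))$. By Plancherel, $\|f_a\|_2^2=a^*Ka$.

Enlarge the cube concentrically to a cube $Q$ of side $R+\sqrt{\log n}$. The mass of each $g(\cdot-x_j)$ outside $Q$ is at most $D(2\pi)^{-D/4}n^{-\pi^2}\le n^{-1/2}$. Therefore

$$|F_a(\omega)|\le\|f_a\|_1\le|Q|^{1/2}(a^*Ka)^{1/2}+\sigma|a|.$$

Cauchy–Schwarz gives $\ell\le|Q|+1\le2|Q|$. Also $\ell\le np$, because $A\succeq\sigma^2I$. With $\theta=1/\log n$, we conclude that

$$\ell\le(2|Q|)^{1-\theta}(np)^\theta\le2e|Q|\,e^{-\theta|\omega|^2/2}=L\tilde p.$$

**(c)** If $\mathcal D(\Sigma)\le\gamma\le1$, then $f(m_i)\le2$, so $m_i\le e^3$. By (7), $\|\Delta\|_F\le\theta:=2e^3\sqrt\gamma$.

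Compress all matrices to the top $d$ eigenvectors of $K$, keeping their names. Then $\frac12I\preceq\Theta\preceq I$, and $\|\bar U-\Theta\|_F\le\theta$ with probability at least $0.99$. Take $d_0=64e^6$, so that $\theta\le\sqrt d/4$.

Let $(U_j')$ be an independent copy of $(U_j)$. Let $\mathcal E$ be the event that both averages are within $\theta$ of $\Theta$, so $\Pr(\mathcal E)\ge0.98$. On $\mathcal E$ we have $\operatorname{Tr}\bar U\ge d/4$ and $\|\bar U\|_F^2\le2d$. Because the ranks are at most two, on $\mathcal E$,

$$\sum_j\|U_j\|_F^2\ge\frac12\sum_j(\operatorname{Tr}U_j)^2\ge\frac{rd^2}{32}.$$

The same bounds hold for the copy.

The event $\mathcal E$ is invariant under permutations of the $U_j'$. Hence the nonnegative variable $\chi=\sum_j\operatorname{Tr}(U_jU_j')$ satisfies

$$\mathbb E[\chi\mathbf 1_{\mathcal E}]=r\,\mathbb E[\operatorname{Tr}(\bar U\bar U')\mathbf 1_{\mathcal E}]\le2rd.$$

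So $\Pr(\mathcal E,\ \chi>4rd)\le\frac12$.

The matrices $Y_j=U_j-U_j'$ are independent and symmetrically distributed. For independent random signs $\epsilon_j$, expanding gives $\mathbb E_\epsilon\|\sum\epsilon_jY_j\|_F^4\le3(\sum\|Y_j\|_F^2)^2$. By the Paley–Zygmund inequality,

$$\Pr\nolimits_\epsilon\Big(\big\|\sum\epsilon_jY_j\big\|_F^2\ge\tfrac12\sum\|Y_j\|_F^2\Big)\ge\tfrac1{12}.$$

On $\mathcal E$ we have $\|\sum Y_j\|_F\le2r\theta$. It follows that $\Pr(\sum\|Y_j\|_F^2>8r^2\theta^2)\le12\cdot0.02=0.24$.

Since $0.98>0.5+0.24$, some outcome in $\mathcal E$ avoids both exceptional events. For that outcome,

$$8r^2\theta^2\ge\sum_j\|Y_j\|_F^2\ge\frac{rd^2}{16}-8rd\ge\frac{rd^2}{32}.$$

Thus $r\ge d^2/(1024e^6\gamma)$. ∎

### Proof of Theorem 3

Define the retained and discarded features

$$h(x)=\sigma^{-1}(\sqrt{\lambda_t}e_t(x))_{t\le r}\in\mathbb R^r,\qquad v(x)=\sigma^{-1}(\sqrt{\lambda_t}e_t(x))_{t>r}\in\ell^2.$$

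Then $|h|^2+|v|^2\le b$. Orthonormality gives $\mathbb E\,vh^\top=0$ and $\mathbb E\,vv^\top=\Omega:=\operatorname{diag}(\lambda_t/\sigma^2)_{t>r}$. Thus

$$2S=\Phi(N\Omega),\qquad 2T=N\,\mathbb E\psi(|v|^2).$$

Let $H_n$ and $V_n$ have rows $h_i=h(x_i)$ and $v_i=v(x_i)$ for $i\le n$. Put

$$A_n=I+H_nH_n^\top,\qquad G_n=V_n^\top A_n^{-1}V_n,\qquad W_n=V_n^\top A_n^{-1}H_n,$$

with $G_0=0$ and $W_0=0$. The operators $YY^\top$ and $Y^\top Y$ have the same nonzero eigenvalues. So Proposition 1 gives $\mathcal D_r=\frac12\Phi(G_N)$.

**Step 1: the upper bound.** Since $A_N\succeq I$, we have $\mathcal D_r\le Z:=\frac12\Phi(\sum_iv_iv_i^\top)$. For fixed PSD $M$, (6) and then (5) give

$$\mathbb E\Phi(M+vv^\top)\le\Phi(M)+\operatorname{Tr}(\psi'(M)\Omega)+\mathbb E\psi(|v|^2)\le\Phi(M+\Omega)+\mathbb E\psi(|v|^2).$$

Replace the $N$ summands by $\Omega$ one at a time, conditioning on the others. This yields $\mathbb EZ\le S+T$. Also $\mathbb EZ\le N\Lambda_{>r}/(2\sigma^2)$, because $\psi(u)\le u$. So $\mathbb EZ\le\Psi_N$.

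**Step 2: concentration.** Let $Z^{(i)}$ be $Z$ with the $i$-th summand removed, and let $M=\sum_iv_iv_i^\top$. By (6), $0\le Z-Z^{(i)}\le b/2$. By (5) and (4),

$$\sum_i(Z-Z^{(i)})\le\tfrac12\operatorname{Tr}(\psi'(M)M)\le2Z.$$

Hence $\sum_i(Z-Z^{(i)})^2\le bZ$. For a function of independent variables with this property and with $Z^{(i)}\le Z$, Theorem 6.19 of Boucheron, Lugosi and Massart (2013) states that

$$\Pr(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{2b\,\mathbb EZ+bt}\Big).$$

This gives the second bound in (3). Markov's inequality gives the first.

**Step 3: a recursion.** The Schur complement of $A_{n-1}$ in $A_n$ is

$$s_n=1+|h_n|^2-h_n^\top H_{n-1}^\top A_{n-1}^{-1}H_{n-1}h_n\in[1,1+b].$$

Block inversion of $A_n$ gives

$$G_n=G_{n-1}+\frac{g_ng_n^\top}{s_n},\qquad g_n=v_n-W_{n-1}h_n.\tag{8}$$

We also have

$$W_nW_n^\top=V_n^\top A_n^{-1}(A_n-I)A_n^{-1}V_n\preceq G_n.\tag{9}$$

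**Step 4: recovering $S$.** Write $F=\mathbb E\mathcal D_r$, and let $\mathbb E_n$ denote expectation given $x_1,\dots,x_{n-1}$. Because $\mathbb E\,vh^\top=0$,

$$\mathbb E_n\,g_ng_n^\top=\Omega+W_{n-1}\mathbb E[hh^\top]W_{n-1}^\top\succeq\Omega.$$

By (8), $\mathbb EG_N\succeq N\Omega/(1+b)$. Jensen's inequality and (4) give the first inequality below. The second follows from (4), because the $n$-th increment of $\Phi(G_n)$ is at least $\psi(|g_n|^2/s_n)$ by (6).

$$S\le(1+b)^2F,\qquad \frac12\sum_{n\le N}\mathbb E\psi(|g_n|^2)\le(1+b)^2F.\tag{10}$$

**Step 5: recovering $T$.** Fix $n$ and put $M=G_{n-1}+N\Omega$. Let $\Pi$ be the spectral projection of $M$ onto $[0,1]$, and let $\Pi^\perp=I-\Pi$. Both depend only on $x_1,\dots,x_{n-1}$.

Set $\xi=v_n^\top\Pi W_{n-1}h_n$. Expanding $|\Pi g_n|^2$ shows that $|\Pi v_n|^2\le|g_n|^2+2|\xi|$. Since $\psi$ is increasing and 1-Lipschitz,

$$\psi(|v_n|^2)\le|\Pi^\perp v_n|^2+\psi(|g_n|^2+2|\xi|)\le|\Pi^\perp v_n|^2+2\psi(|g_n|^2)+4\xi^2.\tag{11}$$

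For the first term,

$$N\,\mathbb E_n|\Pi^\perp v_n|^2=\operatorname{Tr}(\Pi^\perp N\Omega)\le\operatorname{Tr}(\Pi^\perp M).$$

For the last term, Cauchy–Schwarz and (9) give $\xi^2\le b\,v_n^\top\Pi G_{n-1}\Pi v_n$. Using $4\operatorname{Tr}(YY')\le\operatorname{Tr}\big((Y+Y')^2\big)$ for symmetric $Y,Y'$, we get

$$4N\,\mathbb E_n\xi^2\le4b\operatorname{Tr}\big(\Pi G_{n-1}\Pi\cdot\Pi N\Omega\Pi\big)\le b\operatorname{Tr}\big((\Pi M\Pi)^2\big).$$

If $m_j$ are the eigenvalues of $M$, these two bounds sum to at most

$$(1+b)\sum_j\min(m_j,m_j^2)\le4(1+b)\Phi(M)\le8(1+b)\big(\Phi(G_{n-1})+2S\big).$$

By (8), $\mathbb E\Phi(G_{n-1})\le2F$. Take expectations in (11), sum over $n$, and use (10):

$$T\le2(1+b)^2F+8(1+b)(F+S).$$

With (10) once more,

$$S+T\le\big[3(1+b)^2+8(1+b)+8(1+b)^3\big]F\le19(1+b)^3F.\qquad∎$$

### Proof of Theorem 4

Write $\phi(x)=(\sqrt{\lambda_t}e_t(x))_t\in\ell^2$. By Appendix B, there is $C_0\ge1$ such that, for every $j\ge1$, some subspace $\mathcal U_j\subset\ell^2$ of dimension at most $j$ satisfies

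$$\operatorname{dist}(\phi(x),\mathcal U_j)^2\le w_j:=C_0\,j^{1-\beta}\qquad\text{for all }x\in\mathcal X.\tag{12}$$

The next lemma takes the place of pointwise bounds on eigenfunctions.

**Lemma 8.** *Let $u(x)=J\phi(x)$ for a bounded linear map $J$, and suppose $\int uu^\top d\mu\preceq\lambda I$. Then, for every $j\ge1$,*

$$\int|u|^2\,\mathbf 1\{|u|^2>2\|J\|^2w_j\}\,d\mu\le2j\lambda.$$

*Proof.* Let $\Pi$ project onto $J\mathcal U_j$. By (12), $|u|^2\le|\Pi u|^2+\|J\|^2w_j$. On the indicated set this gives $|u|^2\le2|\Pi u|^2$. Finally, $\int|\Pi u|^2d\mu\le j\lambda$. ∎

**Part (a).** Integrating (12) and using Ky Fan's principle gives $\Lambda_{>j}\le w_j$. So $j\lambda_{2j}\le w_j$, and $\lambda_t\le Ct^{-\beta}$ for all $t$. By (4), $S\le C\sigma^{-4}N^2r^{1-2\beta}$.

Put $\theta=r^{1-\beta}$ and $p=\beta/(\beta-1)$, so that $\theta^p=r^{-\beta}$. For $0<z\le1$, take $j=\lceil(2C_0/z)^{1/(\beta-1)}\rceil$, so that $2w_j\le z$. Apply Lemma 8 with $J$ the projection onto the coordinates $t>r$:

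$$\mu\{\tau_r>z\}\le\frac{2j\lambda_{r+1}}{z}\le C(\theta/z)^p.$$

Since $\tau_r\le k(x,x)=1$,

$$\int\tau_r^2\,d\mu\le\theta^2+C\theta^p\int_\theta^1z^{1-p}dz\le C\big(\theta^2\log(er)+\theta^p\big).$$

Therefore

$$T\le C\sigma^{-4}N\big(r^{2-2\beta}\log(er)+r^{-\beta}\big),\tag{13}$$

and Thm 3 proves (a).

From now on $\mu$ has a bounded density, so $\lambda_t\sim c_*t^{-\beta}$ by (14).

**Lemma 9.** *Let $m\to\infty$ with $m=o(N)$. Fix $\eta\in(0,1)$ and put $j_0=\lfloor\eta m\rfloor$. With probability tending to one, $\kappa_j\ge(1-\eta)N\lambda_{j+j_0}$ for all $j\le m-j_0$.*

*Proof.* Let $u=(e_t)_{t\le m}$ and $\Gamma=\frac1N\sum_iu(x_i)u(x_i)^\top$, so that $\mathbb E\Gamma=I$. We have $u=J\phi$ with $\|J\|^2=1/\lambda_m$.

Fix $\zeta>0$. Lemma 8 with $j=\lceil\zeta m\rceil$ gives a constant $C_\zeta$ such that

$$\int|u|^2\mathbf 1\{|u|^2>C_\zeta m\}\,d\mu\le2\lceil\zeta m\rceil.$$

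Split $uu^\top$ according to whether $|u|^2\le C_\zeta m$. The first part has mean squared Frobenius norm at most $C_\zeta m^2$. The second has mean trace at most $2\lceil\zeta m\rceil$. The trace norm satisfies $\|\cdot\|_1\le\sqrt m\,\|\cdot\|_F$, so

$$\mathbb E\|\Gamma-I\|_1\le m\sqrt{C_\zeta m/N}+4\lceil\zeta m\rceil.$$

As $\zeta$ is arbitrary, $\mathbb E\|\Gamma-I\|_1=o(m)$.

At most $\|\Gamma-I\|_1/\eta$ eigenvalues of $\Gamma$ lie below $1-\eta$. So, with probability tending to one, $\Gamma\succeq(1-\eta)(I-\Pi)$ for a projection $\Pi$ of rank at most $j_0$.

Let $E=\operatorname{diag}(\sqrt{\lambda_t})_{t\le m}$. We have $K\succeq\Sigma_m$, and $\Sigma_m$ has the same nonzero eigenvalues as $NE\Gamma E$. Moreover $NE\Gamma E\succeq(1-\eta)N(E^2-E\Pi E)$. Weyl's inequality for a perturbation of rank at most $j_0$ finishes the proof. ∎

**Part (b).** Put $a_t=N\lambda_t/\sigma^2$. By (4), $\psi(a_t)\le\psi(a_r)\lambda_t/\lambda_r$ for $t\ge r$. Also by (4), $\psi(a_{2r})\ge c\,\psi(a_r)$ for a constant $c>0$. Hence

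$$S\asymp r\psi(a_r)\asymp\min\{Nr^{1-\beta},\,N^2r^{1-2\beta}\}.$$

By (4) and (14), $\psi(a_t)\sim\psi(c_*Nt^{-\beta}/\sigma^2)$ uniformly in $t\ge r$. Replacing the sum by the integral costs $O(\psi(a_r))=O(S/r)$. Thus $S\sim\mathcal I$.

Apply Lemma 9 with $m=\ell r$ for a fixed integer $\ell$. By Proposition 1 and (4), with probability tending to one,

$$\mathcal D_r^*\ge\frac{(1-\eta)^2}2\sum_{r+j_0<t\le\ell r}\psi(a_t)\ge(1-\eta)^2\big(1-C\eta\ell-C\ell^{1-\beta}\big)S.$$

Indeed, the omitted terms sum to at most $(\eta\ell+C\ell^{1-\beta})\,r\psi(a_r)$. Taking $\ell$ large and then $\eta$ small proves the first claim.

Under the additional hypothesis, (13) gives

$$\frac TS\le C\Big(r^{1-\beta}\log(er)+\frac1r+\frac{r\log(er)+r^{\beta-1}}N\Big)\to0.$$

Let $Y=\mathcal D_r/\mathcal I$. Thm 3 gives $\mathbb EY\le1+o(1)$. The first claim and $\mathcal D_r\ge\mathcal D_r^*$ give $\mathbb E(1-Y)_+\to0$. Hence

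$$\mathbb E|Y-1|=\mathbb EY-1+2\,\mathbb E(1-Y)_+\to0.$$

The limit for $\mathcal D_r^*$ follows from the first claim and $\mathcal D_r^*\le\mathcal D_r$.

**Part (c).** Suppose $\nu>D/4$, that is, $\beta>3/2$. Any $r\asymp r_N\asymp N^{2/(2\beta-1)}$ satisfies all the hypotheses of (b), and $Nr^{-\beta}\to0$. Since $\psi(u)\sim u^2/2$ at zero,

$$\mathcal I\sim\frac{c_*^2N^2r^{1-2\beta}}{4(2\beta-1)\sigma^4}=\gamma\,(r/r_N)^{1-2\beta}.$$

With (b), this proves the threshold.

Suppose $\beta\le3/2$ and $r=o(N)$. As $\mathcal D_r^*$ is nonincreasing in $r$, we may assume $r\to\infty$. Then $\mathcal I\asymp\min\{Nr^{1-\beta},N^2r^{1-2\beta}\}\to\infty$, and the first claim of (b) applies. ∎

### Proof of Theorem 5

By (15), the first $\binom{m+D}D$ eigenvalues are those of total degree at most $m$.

**(a)** Put $\ell=\log_+\frac1{\varepsilon\sigma^2\delta}$ and $m=\lceil R_1(D+\ell)\rceil$. Then $\binom{m+D}D\le(e(1+m/D))^D\le r$. Since $\log(1/q)\ge2/R_1$,

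$$\Lambda_{>r}\le q^{m/2}\Big(\frac{1-q}{1-\sqrt q}\Big)^D\le2^De^{-m/R_1}\le\varepsilon\sigma^2\delta.$$

The first bound in (3) finishes the proof.

**(b)** Given $\eta$, choose $\zeta\in(0,1)$ with $(1+\zeta)^D<1+\eta$ and $(1-\zeta)^D>1-\eta$.

For large $N$, rank $r=\lceil(1+\eta)r_N\rceil$ retains all degrees up to $m=\lceil(1+\zeta)\log N/\log(1/q)\rceil$. Then $N\Lambda_{>r}=O(Nm^{D-1}q^m)\to0$, so $\mathbb E\mathcal D_r\to0$.

For the converse, take $m=\lfloor(1-\zeta)\log N/\log(1/q)\rfloor$ and $d=\binom{m+D}D$. For large $N$ we have $d>(1-\eta)r_N$ and $N\lambda_d\ge(1-q)^DN^\zeta$.

Let $u=(e_t)_{t\le d}$ and $\Gamma=\frac1N\sum_iu(x_i)u(x_i)^\top$. Since $|u|^2\le1/\lambda_d$,

$$\mathbb E\|\Gamma-I\|_F^2\le\frac{\mathbb E|u|^4}{N}\le\frac{d}{N\lambda_d}\to0.$$

So $\Gamma\succeq I/2$ with probability tending to one. As in Lemma 9, this gives $\kappa_d\ge N\lambda_d/2\to\infty$. By Proposition 1, $\mathcal D^*_{d-1}\to\infty$ in probability. ∎

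### Proof of Theorem 6

Use the notation from the proof of Thm 3, and put $F_n=\frac12\mathbb E\Phi(G_n)$. By the chain rule for KL divergence, the quantity to be bounded is $F_N-F_{N_{\rm train}}$.

Fix $n$, and let $u_1,\dots,u_n$ be the rows of $A_n^{-1}V_n$. Block inversion gives $u_n=g_n/s_n$. So (8) implies $G_n-G_{n-1}\preceq(1+b)u_nu_n^\top$. By (5),

$$\Phi(G_n)-\Phi(G_{n-1})\le(1+b)\,u_n^\top\psi'(G_n)u_n.$$

Permuting the inputs fixes $G_n$ and permutes the $u_i$. Also $\sum_iu_iu_i^\top=V_n^\top A_n^{-2}V_n\preceq G_n$. Exchangeability and (4) therefore give

$$F_n-F_{n-1}\le\frac{1+b}{2n}\,\mathbb E\operatorname{Tr}(\psi'(G_n)G_n)\le\frac{2(1+b)}nF_n\le2(1+b)\frac{\Psi_n}n.$$

By (4), $\Psi_n/n$ is nondecreasing in $n$. Summing over $N_{\rm train}<n\le N$ completes the proof. ∎

### Proof of Corollary 7

Let $m_N=N^{1/\beta}$ in the Matérn case and $m_N=(\log N)^D$ in the Gaussian case. The claimed order is $m_N^2$.

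With probability tending to one, at least a constant multiple of $m_N$ eigenvalues of $K$ exceed $\sigma^2$. In the Matérn case, apply Lemma 9 with $\eta=1/4$ and $m$ a small multiple of $m_N$. In the Gaussian case this was shown in the proof of Thm 5(b). Thm 2(c) now gives the lower bound.

For the upper bound, let $p$ be the spectral density of $k$, and define $\ell(\omega)$ as in the proof of Thm 2(b). Then $\int\ell=s$. Drawing $\omega$ from $\ell/s$, with importance weights, gives an unbiased scheme with $\operatorname{Tr}((K+\sigma^2I)^{-1}Z_1)=s$.

For every $m$,

$$s\le m+\sum_{j>m}\kappa_j/\sigma^2\le m+\operatorname{Tr}(K-\Sigma_m)/\sigma^2.$$

Thus $\mathbb Es\le m+N\Lambda_{>m}/\sigma^2$, which is $O(m_N)$ when $m$ is a large multiple of $m_N$. By Thm 2(a), $O_P(m_N^2+m_N\log N)=O_P(m_N^2)$ draws suffice. ∎

## B Mercer expansions of the Matérn and Gaussian kernels

**Matérn eigenvalues.** The kernel is $k(x,x')=\frac{2^{1-\nu}}{\Gamma(\nu)}z^\nu K_\nu(z)$ with $z=|x-x'|/\alpha$. Its Fourier transform is

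$$\hat k(\omega)=c_0(\alpha^{-2}+|\omega|^2)^{-\nu-D/2},\qquad c_0=\frac{2^D\pi^{D/2}\Gamma(\nu+D/2)}{\Gamma(\nu)\alpha^{2\nu}}.$$

Let $\mu$ have a bounded density $\rho$ with bounded support. Widom's theorem (Widom 1963; see also Seeger, Kakade and Foster 2008) states that, as $\lambda\downarrow0$,

$$\#\{t:\lambda_t>\lambda\}\sim(2\pi)^{-D}\operatorname{vol}\{(x,\omega):\rho(x)\hat k(\omega)>\lambda\}.$$

Writing $v_D$ for the volume of the unit ball, this means

$$\lambda_t\sim c_*t^{-\beta},\qquad c_*=c_0\Big(\frac{v_D}{(2\pi)^D}\int\rho^{1/\beta}dx\Big)^\beta.\tag{14}$$

**Proof of (12).** This is the classical power function estimate, and we include a short proof. Cover $\mathcal X$ by $O(\epsilon^{-D})$ cubes of side $\epsilon\le1$, and fix an integer $m>\nu$. On each cube use tensor Lagrange interpolation with $m$ equispaced nodes per coordinate. Denote the nodes by $z_a$ and the basis functions by $L_a$.

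The interpolant reproduces polynomials of total degree below $m$, and $\sum_a|L_a|\le C$ on the cube. By Taylor's theorem, for $x$ in the cube,

$$\Big|e^{i\omega\cdot x}-\sum_aL_a(x)e^{i\omega\cdot z_a}\Big|\le C\min\{1,(\epsilon|\omega|)^m\}.$$

Square this and integrate against $(2\pi)^{-D}\hat k$. In the reproducing kernel Hilbert space of $k$ on $\mathbb R^D$, the result is

$$\Big\|k(x,\cdot)-\sum_aL_a(x)k(z_a,\cdot)\Big\|^2\le C\epsilon^{2\nu}.$$

The span of all the $k(z_a,\cdot)$ has dimension $O(\epsilon^{-D})$. Project it onto the closed span of $\{k(x,\cdot):x\in\mathcal X\}$, which does not increase these distances. Then carry it into $\ell^2$ by the isometry $k(x,\cdot)\mapsto\phi(x)$. Choosing $\epsilon$ to be a suitable multiple of $j^{-1/D}$ proves (12) for large $j$. For the remaining $j$, take $\mathcal U_j=\{0\}$ and enlarge $C_0$. The constant does not depend on $\mu$ beyond the diameter of its support. ∎

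**Gaussian eigenvalues.** In the setting of Thm 5, the Hermite expansion (Rasmussen and Williams 2006, Sec 4.3; DDP, Appendix B) has eigenvalues

$$\lambda_{\mathbf n}=(1-q)^D\,q^{\,n_1+\dots+n_D},\qquad\mathbf n\in\{0,1,2,\dots\}^D.\tag{15}$$
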